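# Characterizing Realizable H-Consistency for Multiclass Classification with Linear Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiclass loss is *realizable consistent* for linear scoring functions if, on every linearly separable source, minimizing it over linear scores drives the classification error to zero. Long and Servedio showed that the Crammer–Singer loss has this property and that a family of smooth, strictly convex, decoupled losses lacks it. We determine exactly which convex losses have it, for any number $k$ of classes and any dimension $n\ge k$. Neither smoothness nor symmetry is assumed. A convex loss that satisfies our condition is realizable consistent for every vector space of scoring functions, uniformly over sources.

We also go beyond convexity. For $k\ge3$ and $n\ge4$, no decoupled loss at all is realizable consistent. For bounded shift-invariant losses we obtain a second characterization. Finally, for the losses studied by Long and Servedio, we raise the lower bound on the error from at most $1/5$ with eight classes to $1-\epsilon$ with three.

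## 1. Introduction

A linear classifier for $k$ classes maps an item $x$ to a vector of scores $s=Vx$ and predicts a class with the largest score. The matrix $V$ is usually fitted by minimizing the average of a loss $L(y,s)$. A basic requirement is that this should work whenever some linear classifier is perfect. Long & Servedio (2013) named this requirement *realizable $H$-consistency*, where $H$ is here the class of linear functions. They proved that it holds for the loss of Crammer & Singer (2001),
$$L_{CS}(y,s)=[1-\mathrm{gap}_y(s)]_+,\qquad \mathrm{gap}_y(s)=s_y-\max_{z\ne y}s_z .$$
Their main theorem says that it fails for
$$L_\ell(y,s)=-s_y+\sum_{z=1}^k\ell(s_z)$$
when $\ell$ is positive, twice continuously differentiable and strictly convex, and $\ell(t)-t$ is bounded below. The proof uses eight classes in the plane. It bounds the error below by a constant that depends on $\ell$ and is at most $1/5$.

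**Two similar losses.** Where is the boundary between these behaviors? Write $m$ for the mean of the scores, and consider
$$L_1(y,s)=(m-1)^2+[1-\mathrm{gap}_y(s)]_+,\qquad L_2(y,s)=(m-1)^2+[3-m-\mathrm{gap}_y(s)]_+ .$$
Both are convex upper bounds on the zero-one loss, and both make the scores compete. Neither can have expectation below $1$ when $x$ and $-x$ have the same distribution. So the usual proof of consistency, which scales up a perfect classifier until its loss vanishes, applies to neither. We will see that $L_1$ is realizable consistent and $L_2$ is not.

**Earlier work.** The scaling argument has been extended to further losses by Kuznetsov et al. (2014) and Cortes et al. (2024), among others. Awasthi et al. (2022) and Mao et al. (2023) prove quantitative $H$-consistency bounds for several families of losses. These bounds contain a "minimizability gap", and they give realizable consistency when that gap vanishes. Zhang & Agarwal (2020) repair one-vs-all logistic regression by minimizing over piecewise linear scores. On the negative side, Daniely et al. (2012) show that combining the *signs* of one-vs-all halfspaces is less expressive than comparing linear scores. Doğan et al. (2016) observe that support vector machines based on absolute margins can fail on separable data. We know of no earlier necessary and sufficient condition for general convex losses.

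**Our results.** Our main result, Theorem 6, is such a condition. Informally, a convex loss is realizable consistent for linear functions on $\mathbf R^n$, $n\ge k$, exactly when three things hold.

- Mistakes cost a fixed amount more than the least possible loss.
- On some hyperplane $\{s:u\cdot s=0\}$ with $\sum_z u_z=1$, correct scores never cost more than the zero vector.
- Either the least possible loss can be approached within that hyperplane, or mistakes carry an extra cost within every hyperplane parallel to it.

The second condition is a weak form of the *guess-aversion* of Beijbom et al. (2014), restricted to a hyperplane. The third distinguishes $L_1$ from $L_2$.

Three further theorems complement this one. Theorem 10 removes every regularity hypothesis from the negative result of Long and Servedio: a loss that is a sum of functions of the individual scores always fails when $k\ge3$ and $n\ge4$. Theorem 11 characterizes the realizable consistent losses among the bounded, shift-invariant ones. Theorem 14 shows that the minimizer of $L_\ell$ can have error $1-\epsilon$ with three classes. It also shows that the error can tend to $1$ as $k$ grows when the items are uniform on the sphere and the target has rank two, as in Long and Servedio's experiments.

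## 2. Preliminaries

### 2.1. Basics

Fix $k\ge2$. Let $\mathbf 1\in\mathbf R^k$ be the all-ones vector, let $e_z$ be the $z$th standard basis vector, and put
$$T=\{s\in\mathbf R^k:\mathbf 1\cdot s=0\},\qquad C_y=\{s:s_y>s_z\text{ for all }z\ne y\}.$$
A *loss* is a Borel function $L:[k]\times\mathbf R^k\to\mathbf R$ that is bounded below. Adding a constant to $L(y,\cdot)$ affects none of our questions, so **we assume that $\inf_sL(y,s)=0$ for each $y$.**

A *source* is a distribution $P$ on $X\times[k]$. The *risk* and the *error* of $h:X\to\mathbf R^k$ are
$$\Psi_P(h)=\mathbf E_P[L(y,h(x))],\qquad \mathrm{err}_P(h)=\mathbf{Pr}_P[h(x)\notin C_y].$$
Ties count as mistakes, because consistency is required for every way of breaking them.

Let $H_n$ be the class of linear functions on $\mathbf R^n$, or on any Euclidean space of dimension $n$. An element of $H_n^k$ is a linear map $V$ with rows $v_1,\dots,v_k$.

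Suppose that the unit circle is cut into arcs with angles $\theta_z<\pi$ and midpoints $a_z$. The rows
$$w_z=a_z/\cos(\theta_z/2)\tag{1}$$
give label $z$ to the interior of arc $z$, since a unit vector $x$ satisfies $w_z\cdot x>1$ exactly there.

### 2.2. Realizable consistency

A *$\delta$-minimizer* is an $h\in H^k$ whose risk is within $\delta$ of the infimum over $H^k$.

**Definition 1** (Long & Servedio, 2013). *A source $P$ is* realizable *w.r.t. $H$ if some $w\in H^k$, called a target, has error $0$. The loss $L$* succeeds *on such a source if for every $\epsilon>0$ there is a $\delta>0$ such that all $\delta$-minimizers have error at most $\epsilon$. It is* realizable $H$-consistent *if it succeeds on every realizable source.*

One may also require the target to be correct at every point of the support. All the sources that we construct have such a target, except the uniform one in Theorem 14, so our characterizations hold under either convention. Note that a failure in $\mathbf R^n$ embeds in every higher dimension.

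**Definition 2.** *A loss is* convex *if each $L(y,\cdot)$ is convex, and* shift-invariant *if $L(y,s+t\mathbf 1)=L(y,s)$ for all real $t$. It is* symmetric *if permuting labels and scores together leaves it unchanged. It is* decoupled *if $L(y,s)=\sum_z\phi_{y,z}(s_z)$ for some functions $\phi_{y,z}$.*

**Lemma 3.** *If $L$ succeeds on all realizable one-point sources, then*
$$\gamma:=\min_y\inf_{s\notin C_y}L(y,s)>0 .$$

**Proof:** If the only example is $(x,y)$ with $x\neq0$, then $Vx$ ranges over $\mathbf R^k$ and the optimal risk is $0$. So all scores with small enough loss lie in $C_y$. □

The next lemma is a form of the classical fact that a simplex is indecomposable under Minkowski addition.

**Lemma 4.** *Let $W:\mathbf R^n\to T$ be linear and onto. Let $V:\mathbf R^n\to\mathbf R^k$ be linear, with $Vx\in\overline{C_y}$ whenever $Wx\in C_y$. Then $Vx=cWx+f(x)\mathbf 1$ for some $c\ge0$ and some linear function $f$.*

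**Proof:** After projecting, we may assume that $V$ maps into $T$. By continuity, $Wx\in\overline{C_y}$ implies $Vx\in\overline{C_y}$. If $Wx=0$, this holds for all $y$, so $Vx=0$. Hence $V=AW$ for a linear $A:T\to T$ that maps each $\overline{C_y}\cap T$ into itself.

The vector $r_z=\mathbf 1/k-e_z$ generates the ray $T\cap\bigcap_{y\ne z}\overline{C_y}$, so $Ar_z=c_zr_z$ with $c_z\ge0$. From $\sum_zr_z=0$ we get $\sum_zc_zr_z=0$, which forces the $c_z$ to be equal. Since the $r_z$ span $T$, the lemma follows. □

## 3. Convex losses

Let $L$ be convex, and let $u\in\mathbf R^k$ satisfy $u\cdot\mathbf 1=1$. We call $u\cdot s$ the *level* of $s$. The least loss at level $m$, and the least loss of a mistake at level $m$, are
$$g_y(m)=\inf\{L(y,s):u\cdot s=m\},\qquad b_y(m)=\inf\{L(y,s):u\cdot s=m,\ s\notin C_y\}.$$

**Definition 5.** *A vector $u$ with $u\cdot\mathbf 1=1$ is* admissible *for $L$ if*

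*(a) $\inf_{s\notin C_y}L(y,s)>0$ for all $y$;*

*(b) $L(y,d)\le L(y,0)$ for all $y$ and all $d\in C_y$ with $u\cdot d=0$; and*

*(c) either $g_y(0)=0$ for all $y$, or $b_y(m)>g_y(m)$ for all $y$ and $m$.*

**Theorem 6.** *Let $L$ be convex and let $n\ge k$. The following are equivalent.*

*(i) $L$ is realizable $H_n$-consistent.*

*(ii) Some vector is admissible for $L$.*

*(iii) For each $\epsilon>0$ there is a $\delta>0$, depending only on $L$ and $\epsilon$, with the following property. For every vector space $H$ of measurable functions and every source realizable w.r.t. $H$, all $\delta$-minimizers have error at most $\epsilon$.*

More can be said in two common cases. The next theorem is proved in Appendix A.

**Theorem 7.** *Let $L$ be convex.*

*1. If $L$ is shift-invariant and $n\ge2$, then $L$ is realizable $H_n$-consistent if and only if (a) holds and $L(y,d)\le L(y,0)$ for all $y$ and all $d\in C_y$.*

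*2. If $L$ is symmetric, then either $\mathbf 1/k$ is admissible, or $L$ fails on a finitely supported realizable source in $\mathbf R^{2k-2}$.*

For the losses $L_1$ and $L_2$ of the introduction, it is therefore enough to test $u=\mathbf 1/k$. Both satisfy (a) and (b), and both have $g_y(m)=(m-1)^2$. For $L_1$ we have $b_y=g_y+1$, so (c) holds. For $L_2$ we have $g_y(0)=1$ and $b_y(3)=g_y(3)$, so (c) fails.

We will use the standard notion of a *recession cone* (Rockafellar, 1970, §8):
$$R_y=\{d:L(y,s+td)\le L(y,s)\text{ for all }s\text{ and all }t\ge0\}.$$
This is a closed convex cone, and it has three properties that we need.

- **(R1)** If $L(y,s_j)$ is bounded, $\lambda_j\to\infty$ and $s_j/\lambda_j\to d$, then $d\in R_y$. To see this, apply convexity at $(1-t/\lambda_j)s+(t/\lambda_j)s_j$ and let $j\to\infty$.
- **(R2)** If $d\notin R_y$, then $L(y,td)$ grows at least linearly as $t\to\infty$. Indeed, it is convex in $t$, and it is unbounded on $t\geq 0$ by (R1).
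- **(R3)** If (a) holds, then $R_y\subseteq\overline{C_y}$. Indeed, if $L(y,s)<\gamma$ and $d\in R_y$, then $s+td\in C_y$ for all $t\ge0$.

Put $\Pi_us=s-(u\cdot s)\mathbf 1$. This vector has level $0$ and ranks the classes as $s$ does. By (R1),
$$\text{(b) holds if and only if }\ \Pi_u(C_y\cap T)\subseteq R_y\text{ for all }y.\tag{2}$$

Partial minimization preserves convexity, so $g_y$ is a finite convex function. Its infimum is $0$. Likewise, $b_y$ is the minimum over $z\ne y$ of the finite convex functions $m\mapsto\inf\{L(y,s):u\cdot s=m,\ s_z\ge s_y\}$. In particular, $g_y$ and $b_y$ are continuous.

**Lemma 8.** *Assume (b), and let $d\in C_y$ have level $0$. For every $s$, the loss $L(y,s+td)$ decreases to $g_y(u\cdot s)$ as $t\to\infty$.*

**Proof:** It is nonincreasing by (2), and it is at least $g_y(u\cdot s)$. Let $s'$ have the same level as $s$. For large $t$, the vector $s+td-s'$ lies in $C_y$ and has level $0$, so it lies in $R_y$. Thus $L(y,s+td)\le L(y,s')$. □

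**Proof that (ii) implies (iii):** Let $w\in H^k$ be a target. Since $H$ is a vector space, $h+t\Pi_uw\in H^k$ for every $h\in H^k$. If $h$ has finite risk, Lemma 8 and dominated convergence give
$$\inf_{H^k}\Psi_P\le\mathbf E[g_y(u\cdot h(x))].\tag{3}$$

Suppose first that $g_y(0)=0$ for all $y$. Taking $h=0$ in (3) shows that the optimal risk is $0$. By (a), a $\delta$-minimizer then has error at most $\delta/\gamma$.

Now suppose that $b_y>g_y$ everywhere. We claim that, for each $M>0$,
$$\Delta(M):=\inf\{b_y(m)-g_y(m):y\in[k],\ g_y(m)\le M\}>0 .$$
If not, there are a class $y$ and levels $m_j$ with $g_y(m_j)\le M$ and $b_y(m_j)-g_y(m_j)\to0$. By continuity, no subsequence of $m_j$ converges, so we may assume that $m_j$ tends to $+\infty$ or to $-\infty$. A convex function that is bounded above along such a sequence is nonincreasing in that direction. Hence $g_y(m_j)\to\inf g_y=0$. But $b_y\ge\gamma$, which is a contradiction.

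Let $h$ be a $\delta$-minimizer with $\delta\le1$, and let $B=\max_yL(y,0)$. Then $\mathbf E[g_y(u\cdot h(x))]\le\Psi_P(h)\le B+1$. By (3),
$$\mathbf E[L(y,h(x))-g_y(u\cdot h(x))]\le\delta .$$
The integrand is nonnegative, and it is at least $\Delta(M)$ on any mistake with $g_y(u\cdot h(x))\le M$. Two applications of Markov's inequality give
$$\mathrm{err}_P(h)\le\frac{B+1}{M}+\frac{\delta}{\Delta(M)} .$$
Take $M=2(B+1)/\epsilon$ and $\delta=\min\{1,\epsilon\Delta(M)/2\}$. □

Clearly (iii) implies (i). The next section proves the remaining implication.

## 4. Admissibility is necessary for realizable consistency w.r.t. linear functions

Throughout this section $L$ is convex and realizable $H_k$-consistent. Lemma 3 gives (a). The proof has four steps. We (I) build a source on which finite risk is a strong constraint, and (II) use it to find a vector $u$ satisfying (b). Assuming that (c) fails, we then (III) add two examples to that source, and (IV) show that one of them can be misclassified at arbitrarily small excess risk.

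**(I): The source $Q_W$.** Let $W$ be a linear map into $\mathbf R^k$ with distinct rows. The cones $X_y=\{x:Wx\in C_y\}$ are open and their union is dense. Choose a sequence of unit vectors $x_1,x_2,\dots$ from this union that is dense in the unit sphere. Let $y_i$ be the label that $W$ gives to $x_i$. For all $i,j\ge1$, the source $Q_W$ puts mass $2^{-i-j}$ on the example $(4^{i+j}x_i,y_i)$. Each ball contains only finitely many of these points.

**Lemma 9.** *$V$ has finite risk on $Q_W$ if and only if $VX_y\subseteq R_y$ for all $y$.*

**Proof:** If the inclusions hold, every loss incurred is at most $\max_yL(y,0)$. If some $Vx_i\notin R_{y_i}$, then (R2) shows that $\sum_j2^{-i-j}L(y_i,4^{i+j}Vx_i)=\infty$. So finite risk implies $Vx_i\in R_{y_i}$ for all $i$. The inclusions follow by density, because each $R_y$ is a closed cone. □

**(II): Finding $u$.** Let $Q$ be the source $Q_W$ for the inclusion $W:T\to\mathbf R^k$. The maps with finite risk on $Q$ form the convex cone
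$$K=\{A:T\to\mathbf R^k\text{ linear}:\ A(C_y\cap T)\subseteq R_y\text{ for all }y\}.$$
By (R3) and Lemma 4, each $A\in K$ has the form $Ad=cd+f(d)\mathbf 1$ with $c\ge0$. If $c>0$, then $A=c\Pi_u$ on $T$, where $u$ is determined by $u\cdot\mathbf 1=1$ and $u\cdot d=-f(d)/c$ for $d\in T$. This $u$ satisfies (b), by (2).

Let $U$ be the set of vectors with $u\cdot\mathbf 1=1$ that satisfy (b). It is convex, by (2). Maps with $c=0$ have error $1$, and $L$ succeeds on $Q$, so $U$ is not empty.

Suppose that $U$ contains two distinct vectors $u'$ and $u''$, and let $u$ be their midpoint. By (2) and convexity, $R_y$ contains the open set
$$\{d-\lambda\mathbf 1:\ d\in C_y\cap T,\ \lambda\text{ strictly between }u'\cdot d\text{ and }u''\cdot d\}.$$
Since $u'-u''$ is a nonzero element of $T$, some $d\in C_y\cap T$ has $u'\cdot d\ne u''\cdot d$. Then $\Pi_ud$ is an interior point of $R_y$. For every $s$ and all large $t$, it follows that $t\Pi_ud-s\in R_y$, and so $L(y,t\Pi_ud)\le L(y,s)$. Thus $g_y(0)=0$ for every $y$, and $u$ is admissible.

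We may therefore assume that $U=\{u\}$. For any $A\in K$, the map $A+\Pi_u$ lies in $K$ and has $c\ge1$, so it equals $c\Pi_u$. Hence
$$K=\{c\Pi_u:c\ge0\}.\tag{4}$$

**(III): The source $P$.** Assume for contradiction that (c) fails. Then there are classes $p$ and $q$, possibly equal, and a level $m_0$ such that
$$g_p(0)>0,\qquad g_q(m_0)=b_q(m_0)\ge\gamma>0 .$$
We will weight two examples so that $m_0$ becomes an optimal level for an example of class $q$.

Let $\sigma_q$ be a subgradient of $g_q$ at $m_0$. It is nonzero, because $m_0$ does not minimize $g_q$. Choose $m_1$ with $g_p(m_1)<g_p(0)$. For $m$ near $0$, every subgradient $\sigma$ of $g_p$ at $m$ satisfies $\sigma(m_1-m)\le g_p(m_1)-g_p(m)<0$, so it has the sign of $-m_1$. We can therefore choose a small $\xi\ne0$ of suitable sign, and a subgradient $\sigma_p$ of $g_p$ at $\xi m_0$, such that $\xi\sigma_p\sigma_q<0$.

Choose $\pi_p,\pi_q>0$ with $\pi_p+\pi_q=1/2$ and $\pi_p\xi\sigma_p+\pi_q\sigma_q=0$. Then $m_0$ minimizes the convex function
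$$G(m)=\pi_p\,g_p(\xi m)+\pi_q\,g_q(m).\tag{5}$$

Fix $d_p\in C_p\cap T$. The source $P$ lives on $T\times\mathbf R$, which has dimension $k$. It produces

- $((d,0),y)$, where $(d,y)$ is drawn from $Q$, with probability $1/2$;
- $((d_p,\xi),p)$ with probability $\pi_p$; and
- $((0,1),q)$ with probability $\pi_q$.

For small $\eta>0$, the map $(d,\tau)\mapsto d+\eta\tau e_q$ is a target.

**(IV): Some near-minimizers have error at least $\pi_q$.** By (4), the maps with finite risk on $P$ are
$$V(d,\tau)=c\,\Pi_ud+\tau v,\qquad c\ge0,\ v\in\mathbf R^k .$$
Such a map gives the three kinds of examples the levels $0$, $\xi\,u\cdot v$ and $u\cdot v$. Therefore
$$\Psi_P(V)\ \ge\ \tfrac12\mathbf E_Q[g_y(0)]+G(u\cdot v)\ \ge\ \tfrac12\mathbf E_Q[g_y(0)]+G(m_0)=:\Psi_0 .$$
Let $\delta>0$. Since $b_q(m_0)=g_q(m_0)$, there is a $v\notin C_q$ with level $m_0$ and $L(q,v)\le g_q(m_0)+\delta$. Fix this $v$ and let $c\to\infty$. By Lemma 8 and bounded convergence, the risk tends to a limit of at most $\Psi_0+\pi_q\delta$. So for large $c$, the map $V$ is a $\delta$-minimizer. It misclassifies $(0,1)$, whose probability $\pi_q$ does not depend on $\delta$. This contradiction establishes (c) and proves Theorem 6. □

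Without symmetry, sources with infinite support cannot be avoided. Take $k=2$, $t=s_1-s_2$ and $r=s_1+s_2$, and define
$$L(1,s)=[1-t]_++[t^2-r]_+,\qquad L(2,s)=L(1,-s).$$
On a finite source separated by $w$, we get zero risk from $t=\alpha\,w\cdot x$ and $r=\beta\,w\cdot x$, choosing first $\alpha$ and then $\beta$ large. So $L$ succeeds on all such sources. Yet (b) fails for every $u$, because $L(1,\cdot)$ is unbounded on every ray in $C_1$.

## 5. Losses that need not be convex

**Theorem 10.** *Let $k\ge3$. No decoupled loss is realizable $H_n$-consistent for $n\ge4$, and no continuous decoupled loss is realizable $H_n$-consistent for $n\ge2$. In both cases the loss fails on a source with at most $16$ points.*

Three classes are needed. For $k=2$, the vector $(1/2,1/2)$ is admissible for $L_\ell$ with $\ell(t)=\ln(1+e^t)$.

**Theorem 11.** *Let $L$ be bounded and shift-invariant, and let $n\ge2k-1$. Let $\zeta$ be a standard Gaussian vector in $T$, and let $y(\zeta)$ be the index of its largest coordinate. Then $L$ is realizable $H_n$-consistent if and only if (a) holds and*
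$$\inf_{t>0}\mathbf E[L(y(\zeta),t\zeta)]=0.\tag{6}$$

Theorem 11 is proved in Appendix B. Both proofs start from the observation that a consistent loss must accommodate additional examples of arbitrarily small probability.

**Lemma 12.** *Let $P$ be a source on $\mathbf R^n$ and $S$ a finite set of examples, with a common linear target. Suppose that $L$ succeeds on $P_\eta=(1-\eta)P+\eta\,\mathrm{Unif}(S)$ for all $\eta\in(0,1)$. Then for every $\delta>0$, some $\delta$-minimizer for $P$ classifies all of $S$ correctly.*

**Proof:** Fix a $(\delta/2)$-minimizer $V_0$ for $P$. There is an $\eta$-minimizer $V$ for $P_\eta$ with error less than $\eta/|S|$, and it must be correct on $S$. Since $L\ge0$,
$$(1-\eta)\Psi_P(V)\le\Psi_{P_\eta}(V)\le(1-\eta)\Psi_P(V_0)+\eta\,\Psi_{\mathrm{Unif}(S)}(V_0)+\eta .$$
For small $\eta$, this gives $\Psi_P(V)\le\Psi_P(V_0)+\delta/2$. □

It follows that a consistent loss has near-minimizers of very different sizes.

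**Lemma 13.** *Let $P$ be a realizable source on $N$ points of $\mathbf R^n$, one of which has label $y$. Suppose that $L$ succeeds on all realizable sources on at most $2N+2n$ points of $\mathbf R^{2n}$. Then for all $\delta,\eta>0$ there are $\delta$-minimizers $V$ and $V'$ for $P$ such that*
$$\|v'_y-v'_z\|\le\eta\,\|v_y-v_z\|\quad\text{for all }z .$$

**Proof:** Let $P'$ be the equal mixture of a copy of $P$ in $\mathbf R^n\times\{0\}$ and a copy in $\{0\}\times\mathbf R^n$. The map $(x,x')\mapsto Vx+V'x'$ has risk $(\Psi_P(V)+\Psi_P(V'))/2$ on $P'$.

Let $(x_0,y)$ be an example of $P$. Let $S$ consist of the $2n$ points $(x_0,\pm Me_i)$, all with label $y$. If $W$ is a target for $P$, then $Wx+\lambda Wx'$ is a common target for $P'$ and $S$ when $\lambda>0$ is small. Lemma 12 gives a $(\delta/2)$-minimizer $(V,V')$ for $P'$ that is correct on $S$. Then $V$ and $V'$ are $\delta$-minimizers for $P$, and
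$$M\|v'_y-v'_z\|_\infty\le(v_y-v_z)\cdot x_0\quad\text{for all }z.$$
Take $M=\sqrt n\,\|x_0\|/\eta$. □

**Proof of Theorem 10:**

**(I): The source $P_6$.** Let $x(\theta)$ be the unit vector in the plane at angle $\theta$. The source $P_6$ is uniform on six such vectors. Class 1 has the angles $\pm45^\circ$, class 2 has $120^\circ\pm45^\circ$, and class 3 has $240^\circ\pm45^\circ$.

This source is realizable, and it stays realizable if we add a point with label 2 at any angle $\theta\in(45^\circ,75^\circ)$. To see this, cut the circle at $\varphi$, $\varphi+120^\circ$ and $\varphi+240^\circ$, where $45^\circ<\varphi<\theta$. Then use (1) for the first three rows and $0$ for the others.

Deleting any one class leaves no angular gap wider than $150^\circ$, and $\cos75^\circ>1/4$. So for every class $z$ and every $v\in\mathbf R^2$,
$$\text{some example }(x,y)\text{ of }P_6\text{ has }y\ne z\text{ and }v\cdot x\ge\|v\|/4.\tag{7}$$

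**(II): Exchanging rows.** Let $L$ be decoupled. Assume that it succeeds on all realizable sources with at most 16 points in the dimension under consideration. Choose $\delta>0$ such that all $2\delta$-minimizers for $P_6$ have error $0$.

The risk is a sum of functions of the separate rows, so the excess risk is a sum of nonnegative excesses, one per row. If $V$ and $V'$ are $\delta$-minimizers, replacing row $z$ of $V'$ by $v_z$ therefore gives a $2\delta$-minimizer. Hence
$$v_z\cdot x<v'_y\cdot x\quad\text{for every example }(x,y)\text{ of }P_6\text{ and every }z\ne y.\tag{8}$$

Suppose that $n\ge4$. Take $V$ and $V'$ from Lemma 13, with label $1$ and $\eta=1/9$. Let $\lambda=\max_{z\le3}\|v_1-v_z\|$, which is positive because $V$ has error $0$. For $(x,y)$ and $z$ as in (8),
$$(v_z-v'_1)\cdot x<(v'_y-v'_1)\cdot x\le\lambda/9 .$$
By (7), $\|v_z-v'_1\|\le4\lambda/9$ for every $z$. The triangle inequality gives $\lambda\le8\lambda/9$, a contradiction.

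Suppose instead that $n\ge2$ and $L$ is continuous. Fixing $V'$ in (8) and applying (7) shows that the $\delta$-minimizers form a bounded set. By Lemma 12, there are $(1/j)$-minimizers that give label 2 to $x(\theta_j)$, where $\theta_j$ decreases to $45^\circ$. A subsequence converges to a minimizer with $(v_2-v_1)\cdot x(45^\circ)\ge0$. This minimizer has positive error on $P_6$, again a contradiction. □

## 6. How large the error can be

We now return to the losses $L_\ell$. The hypotheses below are weaker than those of Long and Servedio.

**Theorem 14.** *Let $\ell$ be differentiable and strictly convex, with $\ell(t)$ and $\ell(t)-t$ bounded below.*

*1. For all $k\ge3$ and $\epsilon\in(0,1)$, there is a realizable source on seven points of $\mathbf R^2$ for which the unique minimizer of the $L_\ell$-risk has error at least $1-\epsilon$.*

*2. Fix $n\ge2$, and let $x$ be uniform on the unit sphere of $\mathbf R^n$. There are targets of rank two for which the error of the unique minimizer tends to $1$ as $k\to\infty$. If $\ell$ is twice continuously differentiable and $\ell''(0)>0$, the error is at least $1-7/k$ for all large $k$.*

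*Both bounds hold however ties are broken.*

The first construction uses examples of very different lengths, a device familiar from Long & Servedio (2010) and Ben-David et al. (2012). The second is an instance of the *masking* of classes known for least squares (Hastie et al., 2009, §4.2).

**Proof:** Up to an additive constant, the risk is $\sum_z\Psi_z(v_z)$, where
$$\Psi_z(v)=\mathbf E[\ell(v\cdot x)-1_{y=z}\,v\cdot x].$$

For part 1, start with $P_6$. Each $\Psi_z$ is strictly convex. It tends to infinity with $\|v\|$, by (7), because all its terms are bounded below and $\ell(t)\to\infty$ as $t\to\infty$. So it has a unique minimizer $v_z^\star$. The reflections and rotations of $P_6$ show that $v_1^\star=r\,x(0^\circ)$ and $v_2^\star=r\,x(120^\circ)$ for some $r$. Since $\mathbf E[x]=0$, the derivative of $\Psi_1$ at $0$ in the direction $x(0^\circ)$ is $-\frac13\cos45^\circ$. Thus $r>0$, and
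$$(v_1^\star-v_2^\star)\cdot x(50^\circ)=r(\cos50^\circ-\cos70^\circ)>0 .$$

Now give total probability $\epsilon$ to $P_6$, and probability $1-\epsilon$ to the example $(\eta\,x(50^\circ),2)$. This source is realizable. As $\eta\to0$, the strictly convex objective for row $z$ converges to $\epsilon\Psi_z+(1-\epsilon)\ell(0)$ uniformly on bounded sets. Its minimizer therefore converges to $v_z^\star$. For small $\eta$, class 1 strictly outscores class 2 on the new example.

For part 2, label $x$ by the direction of its projection $\bar x$ on a fixed plane, using arcs as in (1). By spherical symmetry,
$$\Psi_z(v)=F(\|v\|)-\kappa\sin(\theta_z/2)\,v\cdot a_z,\qquad F(r)=\mathbf E[\ell(rx_1)],\quad\kappa=\mathbf E\|\bar x\|/\pi .$$
The derivative $F'$ is continuous and strictly increasing, with $F'(0)=0$. So for small $\theta_z$ the unique minimizer is $\rho(\theta_z)a_z$, where $\rho$ is defined by $F'(\rho(\theta))=\kappa\sin(\theta/2)$. The function $\rho$ is positive and increasing, and it tends to $0$ with $\theta$.

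Take three "wide" arcs of a small angle $\alpha$, with midpoints $120^\circ$ apart. Divide each of the three gaps evenly among at least $\lfloor k/3\rfloor-1$ of the remaining classes. These "narrow" arcs have angle at most $\beta=2\pi/(3\lfloor k/3\rfloor-3)$. At every $x$, some wide class scores at least $\rho(\alpha)\|\bar x\|/2$, and every narrow class scores at most $\rho(\beta)\|\bar x\|$. If $\rho(\alpha)>2\rho(\beta)$, then almost surely no narrow class is predicted, and the error is at least $1-3\alpha/(2\pi)$.

For any fixed small $\alpha$, the inequality $\rho(\alpha)>2\rho(\beta)$ holds once $k$ is large. Under the additional hypothesis, $F''(0)=\ell''(0)/n>0$, so $\rho(\theta)/\theta$ has a positive finite limit at $0$. We may then take $\alpha=2.1\beta$, which gives $3\alpha/(2\pi)\le7/k$ for large $k$. □

## 7. Conclusion

For convex losses, realizable consistency w.r.t. linear functions in $k$ dimensions is decided by three conditions on the loss alone. It then holds uniformly for every vector space of scoring functions. Long and Servedio attributed the success of $L_{CS}$ to competition among the scores. Theorem 10 confirms that some interaction between the scores is necessary, while $L_2$ shows that competition is not sufficient.

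Two cases remain open. One is a characterization for $2\le n<k$ when the loss is convex but not shift-invariant. The other is a characterization of nonconvex losses beyond Theorems 10 and 11.

## A. Proof of Theorem 7

**Part 1.** For a shift-invariant loss, $g_y$ is identically $0$, and (b) is equivalent to the stated inequality. So Theorem 6 gives sufficiency, and it also settles $k=2$. Let $k\ge3$, and suppose that $L$ is realizable $H_2$-consistent. Lemma 3 gives (a).

Fix distinct classes $z,p,q$. Take a sequence of partitions of the circle in which the arcs of $z,p,q$ converge to three arcs of $120^\circ$. Let all other arcs shrink to the common endpoint $x_0$ of the limiting arcs of $p$ and $q$. Let $W_j$ be the corresponding targets (1).

Since $L$ succeeds on $Q_{W_j}$, Lemma 9 gives a map $V_j$, whose rows are not all equal, that sends arc $y$ into $R_y$ for each $y$. By shift invariance and scaling, we may assume that $V_j$ maps into $T$ and has norm $1$. Let $V$ be a limit point. It sends each limiting arc $y$ into $R_y$. In particular, $Vx_0\in R_y\subseteq\overline{C_y}$ for all $y\ne z$, so $Vx_0=cr_z$ with $c\ge0$ and $r_z=\mathbf 1/k-e_z$.

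Suppose that $c=0$. Then $v_p-v_z$ is orthogonal to $x_0$, and also to the common endpoint of the limiting arcs of $p$ and $z$. So $v_p=v_z$, and likewise $v_q=v_z$. These three arcs cover the circle, so $v_z\cdot x$ is a largest score for every $x$. Hence all rows are equal and $V=0$, which is impossible.

Thus $r_z\in R_y$ whenever $z\ne y$. Every $d\in C_y$ equals $\sum_{z\ne y}(d_y-d_z)r_z$ plus a multiple of $\mathbf 1$. So $C_y\subseteq R_y$, which gives the inequality.

**Part 2.** Suppose that $L$ is symmetric and succeeds on all finitely supported realizable sources in $\mathbf R^{2k-2}$. Lemma 3 gives (a). Define $K$ and $U$ as in Section 4.

We first show that $U$ is not empty. If it is, every element of $K$ has the form $f(\cdot)\mathbf 1$. If some such $f$ is nonzero, it takes both signs on $\bigcup_yC_y\cap T$. Then $\mathbf 1$ and $-\mathbf 1$ each lie in some $R_y$, and by symmetry they lie in all of them. So either $K=\{0\}$ or $L$ is shift-invariant. In the first case, let $\mathcal V$ consist of all linear maps $T\to\mathbf R^k$. In the second, let it consist of all linear maps $T\to T$; projecting a map into $\mathcal V$ then changes neither its risk nor the differences of its rows. In both cases $K\cap\mathcal V=\{0\}$.

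Let $(x_i,y_i)$ be the sequence used to build $Q$. By compactness, there is an $N$ such that no $A\in\mathcal V$ of norm $1$ satisfies $Ax_i\in R_{y_i}$ for all $i\le N$. Let $P$ be uniform on these $N$ examples. By (R1), $\Psi_P$ has bounded sublevel sets in $\mathcal V$. Apply Lemma 13 with $\delta=\eta=1/j$. The resulting maps $V_j,V'_j\in\mathcal V$ are bounded, so a subsequence of $V'_j$ converges to a minimizer with equal rows. Its error is $1$, a contradiction.

So $U$ is nonempty. It is also convex and invariant under permutations, and therefore contains $u=\mathbf 1/k$. For this $u$, all the $g_y$ coincide.

Suppose that (c) fails, and take $q,m_0,\xi,\pi_p,\pi_q$ and $G$ as in (5). Consider the source on $\mathbf R^2$ that gives probability $\pi_p$ to each of $((1,\xi),1)$ and $((-1,\xi),2)$, and probability $2\pi_q$ to $((0,1),q)$. For small $\eta>0$, the matrix with columns $e_1-e_2$ and $\eta e_q$ is a target. If the columns of $V$ have levels $m'$ and $m$, then
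$$\Psi(V)\ge\pi_p\big(g_p(\xi m+m')+g_p(\xi m-m')\big)+2\pi_qg_q(m)\ge2G(m)\ge2G(m_0).$$
Now let the columns be $t(e_1-e_2)$ and $v$, where $v\notin C_q$ has level $m_0$ and $L(q,v)\le g_q(m_0)+\delta$. By Lemma 8, the risk tends to at most $2G(m_0)+2\pi_q\delta$ as $t\to\infty$. Since $2\pi_q<1$, for every $\delta>0$ some $\delta$-minimizer has error at least $2\pi_q$. This contradiction proves (c). □

## B. Proof of Theorem 11

By shift invariance, we may take all score maps to have values in $T$. Let $B=\sup L$.

**Sufficiency.** Choose $t_j>0$ along which the expectation in (6) tends to $0$. For each $y$, the bounded functions $s\mapsto L(y,t_js)1_{C_y}(s)$ tend to $0$ in Gaussian measure. Their expectations therefore tend to $0$ under every distribution with a density on $T$.

Let $P$ have target $W$. Let $\Gamma:\mathbf R^n\to T$ be a random linear map with independent standard Gaussian entries in orthonormal bases. For $x\ne0$ and $\eta>0$, the vector $(W+\eta\Gamma)x$ has a density on $T$. Hence
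$$\limsup_j\mathbf E_\Gamma[L(y,t_j(W+\eta\Gamma)x)]\le B\,\mathbf{Pr}_\Gamma[(W+\eta\Gamma)x\notin C_y].$$
Realizability implies that $x\ne0$ almost surely. Integrating, and using Fubini's theorem and the reverse Fatou lemma, we get
$$\inf_V\Psi_P(V)\le B\,\mathbf{Pr}_{P,\Gamma}[(W+\eta\Gamma)x\notin C_y].$$
The right side tends to $0$ with $\eta$, because $C_y$ is open. So the optimal risk is $0$, and by (a) a $\delta$-minimizer has error at most $\delta/\gamma$.

**Necessity.** Lemma 3 gives (a). On the space $T\times\mathbf R^k$, of dimension $2k-1$, let $P$ produce the item $(\zeta,e_{y(\zeta)})$ with label $y(\zeta)$. The optimal risk is $0$, because the second block of coordinates lets a linear map assign any score vector to each class.

Let $W(d,e)=d$, and let $(x_i,y_i)$ be a dense sequence of unit vectors labeled by $W$, as in step (I) of Section 4. For each $j$, the map $(d,e)\mapsto d+\eta e$ is a common target for $P$ and the first $j$ of these examples when $\eta>0$ is small. By Lemma 12, there is a $V_j$ that is correct on those $j$ examples and has $\Psi_P(V_j)\le1/j$.

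Put $t_j=\|V_j\|/\|W\|$, which is positive. By density, every limit point of $V_j/t_j$ satisfies the hypothesis of Lemma 4. It maps into $T$ and has norm $\|W\|$, so it equals $W$. We can therefore write
$$V_j(\zeta,e_y)=t_j(A_j\zeta+\beta_{j,y}),\qquad A_j\to I,\quad\beta_{j,y}\to0 .$$

Let $\psi_y$ be the Gaussian density on $T$ multiplied by $1_{C_y}$. Its images under the affine maps $s\mapsto A_js+\beta_{j,y}$ converge to $\psi_y$ in $L^1$. This holds for every integrable function, by approximation with continuous functions of compact support. So the total variation distance $\tau_j$ between the laws of $(y(\zeta),A_j\zeta+\beta_{j,y(\zeta)})$ and $(y(\zeta),\zeta)$ tends to $0$. Consequently
$$\mathbf E[L(y(\zeta),t_j\zeta)]\le1/j+B\tau_j\to0,$$
which is (6). □

## References

Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. Multi-class $H$-consistency bounds. In *NeurIPS*, 2022.

Beijbom, O., Saberian, M., Kriegman, D., and Vasconcelos, N. Guess-averse loss functions for cost-sensitive multiclass boosting. In *ICML*, 2014.

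Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

Cortes, C., Mao, A., Mohri, C., Mohri, M., and Zhong, Y. Cardinality-aware set prediction and top-$k$ classification. arXiv:2407.07140, 2024.

Crammer, K. and Singer, Y. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2:265–292, 2001.

Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*, 2012.

Doğan, Ü., Glasmachers, T., and Igel, C. A unified view on multi-class support vector classification. *JMLR*, 17, 2016.

Hastie, T., Tibshirani, R., and Friedman, J. *The Elements of Statistical Learning*. Springer, second edition, 2009.

Kuznetsov, V., Mohri, M., and Syed, U. Multi-class deep boosting. In *NIPS*, 2014.

Long, P. M. and Servedio, R. A. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.

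Long, P. M. and Servedio, R. A. Consistency versus realizable $H$-consistency for multiclass classification. In *ICML*, 2013.

Mao, A., Mohri, M., and Zhong, Y. $H$-consistency bounds: Characterization and extensions. In *NeurIPS*, 2023.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Zhang, M. and Agarwal, S. Bayes consistency vs. $H$-consistency: The interplay between surrogate loss functions and the scoring function class. In *NeurIPS*, 2020.
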